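\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ex}{{\rm e}}
\renewcommand{\d}{{\rm d}}
\newcommand{\e}{\varepsilon}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hk}[1]{^{(#1)}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\|#1\|_\infty}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{example}{Example}

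\title[Large deviations on exponentially many inputs]{Large Deviations of Gaussian Neural Networks on Exponentially Many Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Large deviation principles for deep Gaussian neural networks are known for a fixed set of inputs. We prove non-asymptotic bounds, with the same rate function, which are uniform in the input set and in the input dimension. For ReLU networks of width $n$, they hold if and only if the Gaussian width of the input set is $o(\sqrt n)$. In particular, they hold for any $\ex^{o(n)}$ normalized inputs. We also bound the error by a power of $n$, and show that its optimal exponent for one ReLU layer is $1/4$. As a consequence, we obtain the free energy and the concentration of the posterior for deep Bayesian networks in the mean-field scaling, for arbitrary data with sample size proportional to the width.
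\end{abstract}
\maketitle

\section{Introduction and Results}
\subsection{Definition of the model}
A wide neural network with random weights is typically close to a Gaussian process, see \cite{Han}. The Gaussian limit has a fixed covariance and so cannot describe how the hidden layers adapt to data. Large deviation theory can, but so far it applies to inputs which stay fixed while the width grows. Networks are usually trained on at least as many inputs as there are neurons in a layer, and these inputs are high-dimensional. This paper treats that situation.

We consider $L$ hidden layers of sizes $n_1,\ldots,n_L$, input dimension $n_0$, output dimension $n_{L+1}$ and an activation function $\sigma\colon\R\to\R$.
\begin{assumption}\label{ass:act}
The function $\sigma$ is Lipschitz. There are $c_+,c_-\in\R$ such that $\sigma-\sigma_\infty$ is bounded, where $\sigma_\infty(x)=c_+x$ for $x\ge0$ and $\sigma_\infty(x)=c_-x$ for $x<0$.
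\end{assumption}
\begin{example}
The assumption covers the following functions.
\begin{itemize}
\item ReLU, parametric ReLU, GELU, Swish, Softplus and Squareplus. These also satisfy
\begin{equation}\label{eq:odd}
\sigma(x)-\sigma(-x)=c_0x\qquad\text{for some }c_0\neq0\text{ and all }x\in\R\,.
\end{equation}
\item ELU, Mish and all bounded Lipschitz functions, such as the sigmoid.
\end{itemize}
\end{example}
For $x\in\R^{n_0}$ and $l=1,\ldots,L$, the network is given by
\begin{equation}
Z\hk{1}(x)=b\hk{1}+W\hk{1}x\,,\qquad Z\hk{l+1}(x)=b\hk{l+1}+W\hk{l+1}\sigma\big(Z\hk{l}(x)\big)\,,
\end{equation}
with $Z\hk{l}(x)\in\R^{n_l}$ and $\sigma$ acting on each coordinate.
\begin{assumption}
All weights and biases are independent centered Gaussians. The entries of $b\hk{l}$ have variance $C_b\ge0$, and those of $W\hk{l}$ have variance $C_W/n_{l-1}$, where $C_W>0$.
\end{assumption}
\begin{assumption}
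The hidden layers have sizes $n_l=\gamma_ln$ with $1\le\gamma_l\le\gamma$. The inputs are a finite family $(x_\alpha)_{\alpha\in A}$ in $\R^{n_0}$ with $|x_\alpha|^2\le n_0$.
\end{assumption}
The positive constants $C,c$ may change from line to line. They depend only on $L,\sigma,C_b,C_W,\gamma$ and $n_{L+1}$, and \emph{never on $n$, $n_0$, $A$ or the inputs}.

For fixed $A$, a large deviation principle (LDP) for the output divided by $\sqrt n$ was proved by Macci, Pacchiarotti and Torrisi \cite{MPT} when $\sigma$ is bounded and continuous. Vogel \cite{Vog} extended it to linearly growing $\sigma$, and observed that linear growth is critical: the moment generating function is no longer finite everywhere, and it need not be steep. Functional LDPs on a fixed compact set of inputs were obtained by Andreis, Bassetti and Hirsch \cite{ABH} for the covariance process, and by Macci, Pacchiarotti, Papagiannouli, Torrisi and Trevisan \cite{MPPTT} for the output and all Lipschitz $\sigma$.

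The main use of these results is in Bayesian inference, see \cite{ABH,PTZ}. Since the data set is fixed there, the loss has to be multiplied by $n$ in order to compete with the prior. An ordinary likelihood has this size when there are of order $n$ observations, but this regime is not covered. Related saddle point theories for growing data sets are derived non-rigorously in the physics literature, see \cite{SNR,vMS}. The closest rigorous work we know is that of Vaintrob and H\"anni \cite{VH}, who show that in the mean-field scaling learnability at infinite width is equivalent to learnability at polynomial width. To our knowledge, the exponential rate itself has not been identified for deep non-linear networks on growing input sets.

\subsection{Our contributions}
We determine for which input sets the rate function of \cite{MPT,Vog} describes a network of finite width. Theorem \ref{thm:main} gives matching upper and lower bounds for the output and all hidden covariances, in the supremum norm, when the Gaussian width of the inputs is $o(\sqrt n)$. Under \eqref{eq:odd}, even the law of large numbers fails without this condition.

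Theorem \ref{thm:laplace} bounds the error in the Laplace principle. With biases, or with one hidden layer, it is of order $(\log|A|/n)^{1/4}$, and of order $(\log|A|/n)^{1/2}$ if $\sigma$ is bounded. By Theorem \ref{thm:sharp}, the exponent $1/4$ is optimal for ReLU. The loss comes from the failure of steepness, which \cite{Vog} exhibits for a shifted ReLU and which, with several inputs, occurs for ReLU itself. Corollary \ref{cor:bayes} contains the application to Bayesian inference.

The proofs for fixed $A$ rely on compactness in the space of $A\times A$ matrices, which gives nothing when $A$ grows. Moreover, for $|A|\gg n$ the empirical covariance of a layer has low rank, and the Gaussian law it generates is in general singular with respect to the one generated by its mean. We use three estimates in their place. The cost of a layer depends continuously on the \emph{entries} of the incoming covariance. For the upper bound, it suffices to use exponential tilts which involve few inputs. For the lower bound, neurons with very large weights can be replaced by more numerous neurons with moderately large weights.

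The tools behind these estimates are classical. Entrywise comparison by Gaussian interpolation appears in \cite{Cha}, and we vary an exponent along the interpolation as in \cite{Gro}. Discretizing the set of tilts is the basic idea of non-linear large deviations, see \cite{CD} and, for the formulation through convex duality, \cite{Aug}. We discretize by Maurey's sampling method \cite{Pis}, and we use Talagrand's transport inequality \cite{Tal} throughout.

\subsection{Results}
For matrices, $\ip{\cdot,\cdot}$ is the Frobenius inner product and $|\cdot|$ its norm. We write $\nm{\cdot}$ for the largest absolute value of an entry, $|\cdot|_1$ for the sum of the absolute values, and $\1$ for the matrix of ones. The letter $N$ denotes a standard Gaussian vector and $\Ncal$ its law.

Let $q\in\R^{A\times A}$ be positive semi-definite. Choose vectors $\phi_\alpha$ in a Euclidean space with $\ip{\phi_\alpha,\phi_\beta}=q_{\alpha\beta}$, and set $\Sigma_{\alpha\beta}(\xi)=\sigma(\ip{\phi_\alpha,\xi})\,\sigma(\ip{\phi_\beta,\xi})$. The functions
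\begin{equation}
\kappa(\eta;q)=\log\E\big[\ex^{\ip{\eta,\Sigma(N)}}\big]\,,\qquad \kappa^*(y;q)=\sup_{\eta\in\R^{A\times A}}\{\ip{\eta,y}-\kappa(\eta;q)\}
\end{equation}
do not depend on this choice. For $z\in\R^{A\times n_{L+1}}$, let $\|z\|_q=\inf\{|r|\colon q^{1/2}r=z\}$, with $\inf\emptyset=\infty$.

The covariances of the network are $g\hk{0}_{\alpha\beta}=C_b+C_W\ip{x_\alpha,x_\beta}/n_0$ and
\[
G\hk{l}_{\alpha\beta}=C_b+\frac{C_W}{n_l}\big\langle\sigma(Z\hk{l}(x_\alpha)),\sigma(Z\hk{l}(x_\beta))\big\rangle\,,\qquad l=1,\ldots,L\,.
\]
We study the random element
\[
X_n=\Big(G\hk{1},\ldots,G\hk{L},\big(Z\hk{L+1}(x_\alpha)/\sqrt n\big)_{\alpha\in A}\Big)
\]
of the space $E_A=(\R^{A\times A})^L\times\R^{A\times n_{L+1}}$, which carries the norm $\nm{\cdot}$. For $\omega=(g\hk{1},\ldots,g\hk{L},z)\in E_A$, put
\begin{equation}\label{eq:rate}
\Ical(\omega)=\sum_{l=1}^LJ_l\big(g\hk{l}\big|g\hk{l-1}\big)+\frac12\|z\|_{g\hk{L}}^2\,,\qquad J_l(g|q)=\gamma_l\,\kappa^*\Big(\frac{g-C_b\1}{C_W};q\Big)\,,
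\end{equation}
if all $g\hk{l}-C_b\1$ are positive semi-definite, and $\Ical(\omega)=\infty$ otherwise. Minimizing over the covariances gives the rate function of \cite{MPT,Vog}.

The \emph{Gaussian width} of the inputs is
\begin{equation}
w=\E\Big[\max_{\alpha\in A}\frac{\ip{N,x_\alpha}}{\sqrt{n_0}}\Big]\,,\qquad\text{and it satisfies}\qquad w^2\le\min\{n_0,\,2\log|A|\}\,.
\end{equation}
We write $B^\delta$ for the open $\delta$-neighborhood of a set $B$.

\begin{theorem}\label{thm:main}
There is $C$ such that the following holds. Let $M\ge2$, $\delta\in(0,1)$ and $n\ge(M/\delta)^C(1+w^2)$. Then, for every Borel set $B\subset E_A$,
\begin{equation}\label{eq:upper}
\frac1n\log\P(X_n\in B)\le-\min\Big\{M,\inf_{B^\delta}\Ical\Big\}+\delta\,,
\end{equation}
and for every $\omega$ with $\Ical(\omega)\le M$,
\begin{equation}\label{eq:lower}
\frac1n\log\P\big(\nm{X_n-\omega}<\delta\big)\ge-\Ical(\omega)-\delta\,.
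\end{equation}
Conversely, assume \eqref{eq:odd} and let $a>0$. There is $\delta>0$ such that, for all large $n$ and all inputs with $w^2\ge an$, the bound \eqref{eq:upper} with $M=2$ fails for some $B$.
\end{theorem}
For ReLU, the LDP therefore holds along a sequence of input sets if and only if $w=o(\sqrt n)$. This allows $\ex^{o(n)}$ inputs in any dimension, and any number of inputs in dimension $o(n)$.

Let $\Lip_R$ be the class of functions with values in $[0,R]$ which are $R$-Lipschitz for $\nm{\cdot}$.
\begin{theorem}\label{thm:laplace}
There are constants $C,\theta>0$ such that, for all $n$, all inputs, all $R\ge2$ and all $F\in\Lip_R$ on $E_A$,
\begin{equation}\label{eq:laplace}
\Big|-\frac1n\log\E\big[\ex^{-nF(X_n)}\big]-\inf_{E_A}\{F+\Ical\}\Big|\le R^C\Big(\frac{\log(2|A|)}{n}\Big)^{\theta}\,.
\end{equation}
If $C_b>0$ or $L=1$, one can take $\theta=1/4$. If in addition $\sigma$ is bounded, one can take $\theta=1/2$.
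\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $\sigma$ be ReLU, $L=1$, $n_1=n$, $C_b=0$, $C_W=1$ and $a\in(1/4,1/2)$. For all large $n$, there are at most $3n$ inputs, a number $R\le(\log n)^C$ and a function $F\in\Lip_R$ of $G\hk{1}$ for which the left-hand side of \eqref{eq:laplace} is at least $n^{-a}/2$. In particular, \eqref{eq:laplace} is false for every $\theta>1/4$.
\end{theorem}

For the Bayesian application, take $n_{L+1}=1$ and let $A$ contain $1,\ldots,m$ and any further test points. We observe labels $t_1,\ldots,t_m\in[-1,1]$, modelled as the values of $Z\hk{L+1}/\sqrt n$ at $x_1,\ldots,x_m$ plus Gaussian noise of variance $1/\beta$. The posterior has density $\ex^{-n\ell(X_n)}/\mathcal Z$ with respect to the prior, where
\[
\ell(\omega)=\frac{\beta}{2n}\sum_{j=1}^m(z_j-t_j)^2\,,\qquad \mathcal Z=\E\big[\ex^{-n\ell(X_n)}\big]\,.
\]
\begin{corollary}\label{cor:bayes}
There is $C$ such that, for $R\ge2+\beta m/n$, $\delta\in(0,1)$ and $n\ge(R/\delta)^C\log(2|A|)$, the following hold with $\Fcal=\ell+\Ical$.
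\begin{enumerate}
\item The free energy satisfies $\big|-\frac1n\log\mathcal Z-\inf\Fcal\big|\le\delta$.
\item With posterior probability at least $1-\ex^{-n\delta/2}$, the point $X_n$ lies within distance $\delta$ of the set $\{\Fcal\le\inf\Fcal+\delta\}$.
\item Suppose that $A$ consists of $m$ training and $m$ test examples, all i.i.d., and that $m\ge(R/\delta)^C$. With probability at least $1-\delta$ over the data and a sample from the posterior, the mean squared errors on the training and the test examples differ by at most $\delta$.
\end{enumerate}
\end{corollary}
For fixed $\beta$ and $m$ proportional to $n$, or as large as $n^{1+c}$, one can take $\delta=n^{-c}$, whatever the data and the input dimension. The factor $1/\sqrt n$ in the output is the mean-field scaling. We make no claim about the proportional regime for the unscaled output, which is studied in \cite{Pac}.

\medskip
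\textbf{Organization of the paper}:
\begin{itemize}
\item Section \ref{sec:kappa} contains two dimension-free estimates for $\kappa^*$.
\item Section \ref{sec:layer} treats a single layer, and Section \ref{sec:induction} deduces Theorem \ref{thm:laplace}.
\item Sections \ref{sec:width} and \ref{sec:bayes} prove Theorem \ref{thm:main} and Corollary \ref{cor:bayes}.
\item Section \ref{sec:sharp} proves Theorem \ref{thm:sharp}.
\end{itemize}

\section{Proof}
In this section $R\ge2$, and both $a\lesssim b$ and $a=O_R(b)$ mean $|a|\le R^Cb$. We set $\e=\log(2|A|)/n$, and let $Q_R$ be the set of positive semi-definite matrices with diagonal entries at most $R$. Symmetrization, Gaussian concentration and the inequalities of Sudakov, Sudakov--Fernique and Chevet can be found in \cite{Ver}.

\subsection{Dimension-free analysis of the Laplace transform}\label{sec:kappa}
Let $H(\nu)$ be the relative entropy of a probability measure $\nu$ with respect to $\Ncal$. Talagrand's inequality \cite{Tal} states that $\xi\sim\nu$ can be coupled with $N$ so that
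\begin{equation}\label{eq:T2}
\xi=N+u\,,\qquad\E|u|^2\le2H(\nu)\,.
\end{equation}
Consequently, for every vector $\phi$ and all $\alpha\in A$,
\begin{equation}\label{eq:moment}
\E_\nu\ip{\phi,\xi}^2\le4|\phi|^2(1+H(\nu))\,,\qquad\E_\nu\Sigma_{\alpha\alpha}\le C(1+q_{\alpha\alpha})(1+H(\nu))\,.
\end{equation}
The Gibbs variational formula reads $\kappa(\eta;q)=\sup_\nu\{\ip{\eta,\E_\nu\Sigma}-H(\nu)\}$, where $\nu$ ranges over measures of finite entropy. By the Fenchel--Moreau theorem, $\kappa^*(\cdot\,;q)$ is thus the lower semi-continuous envelope of the convex function $y\mapsto\inf\{H(\nu)\colon\E_\nu\Sigma=y\}$. In particular, every element of the level set
\[
\Lcal=\{y\colon\kappa^*(y;q)\le R\}
\]
is a limit of matrices $\E_\nu\Sigma$ with $H(\nu)\le R+1$. For $V\in\Lip_R$ we obtain
\begin{equation}\label{eq:T}
TV(q):=\inf_y\{V(y)+\kappa^*(y;q)\}=\inf_{\nu\colon H(\nu)\le R}\{V(\E_\nu\Sigma)+H(\nu)\}\in[0,R]\,.
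\end{equation}
We also use that, for a proper, convex and lower semi-continuous $f\ge0$,
\begin{equation}\label{eq:dual}
\inf_{y'}\{f(y')+R\nm{y-y'}\}=\sup_{|\eta|_1\le R}\{\ip{\eta,y}-f^*(\eta)\}\,.
\end{equation}
Indeed, the left-hand side is a finite convex function of $y$, whose conjugate equals $f^*$ on $\{|\eta|_1\le R\}$ and $\infty$ elsewhere.

The first estimate concerns the dependence on $q$.
\begin{lemma}\label{lem:stable}
For $V\in\Lip_R$ and $q,q'\in Q_R$,
\[
|TV(q)-TV(q')|\lesssim\nm{q-q'}+\max_\alpha\big|\sqrt{q_{\alpha\alpha}}-\sqrt{q'_{\alpha\alpha}}\big|\,.
\]
\end{lemma}
\begin{proof}
Assume first that $\Delta=q'-q$ vanishes on the diagonal, and let $\delta=\nm{\Delta}$. We claim that there is $K\lesssim1$ such that
\begin{equation}\label{eq:interp}
(1+K\delta)\,\kappa\Big(\frac{\eta}{1+K\delta};q\Big)\le\kappa(\eta;q')+K\delta\qquad\text{for }|\eta|_1\le R\,.
\end{equation}
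For $h\in\R^A$, put $f(h)=\sum_{\alpha,\beta}\eta_{\alpha\beta}\sigma(h_\alpha)\sigma(h_\beta)$ and $\Psi=\chi_j\circ f$, where $\chi_j(s)=-\log(\ex^{-s}+\ex^{-j})$. We have $\chi_j\le j$ and $|\chi_j'|,|\chi_j''|\le1$, and $\chi_j(s)\uparrow s$ as $j\to\infty$. By monotone convergence, it suffices to prove \eqref{eq:interp} with $\Psi$ in place of $f$ in the definition of $\kappa$. As $\Psi$ is bounded above, dominated convergence allows us to mollify $\sigma$. We may thus assume that $\sigma$ is smooth with bounded second derivative, provided $K$ does not depend on $\sigma''$.

For $t\in[0,1]$, let $h_t$ be centered Gaussian with covariance $q+t\Delta\in Q_R$, and set
\[
\tau_t=1+K\delta(1-t)\,,\qquad\psi(t)=\tau_t\log\E\big[\ex^{\Psi(h_t)/\tau_t}\big]\,.
\]
Realize $h_t$ as a linear image of $N$, and let $\nu_t$ be $\Ncal$ tilted by $\ex^{\Psi(h_t)/\tau_t}$. Gaussian integration by parts gives
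\begin{equation}\label{eq:derivative}
\psi'(t)=K\delta H(\nu_t)+\frac12\sum_{\alpha\ne\beta}\Delta_{\alpha\beta}\,\E_{\nu_t}\Big[\partial_\alpha\partial_\beta\Psi+\frac{\partial_\alpha\Psi\,\partial_\beta\Psi}{\tau_t}\Big]\,.
\end{equation}
The function $\sigma''$ does not appear here, since $\alpha\neq\beta$. We have
\[
\sum_{\alpha\ne\beta}|\partial_\alpha\partial_\beta f|\le CR\,,\qquad\sum_\alpha|\partial_\alpha f|\le C\sum_{\alpha,\beta}|\eta_{\alpha\beta}|\big(|\sigma(h_\alpha)|+|\sigma(h_\beta)|\big)\,.
\]
By Minkowski's inequality and \eqref{eq:moment}, $\E_{\nu_t}(\sum_\alpha|\partial_\alpha f|)^2\lesssim1+H(\nu_t)$. Since $\tau_t\ge1$, the second term in \eqref{eq:derivative} is at most $R^C\delta(1+H(\nu_t))$ in absolute value, with $C$ independent of $K$. For $K=R^C$ we get $\psi'\ge-K\delta$. Hence $\psi(0)\le\psi(1)+K\delta$, which is \eqref{eq:interp}.

Now let $\kappa^*(y;q)\le R$. By \eqref{eq:dual} and \eqref{eq:interp},
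\begin{align*}
TV(q')&\le V(y)+\sup_{|\eta|_1\le R}\{\ip{\eta,y}-\kappa(\eta;q')\}\\
&\le V(y)+(1+K\delta)\kappa^*(y;q)+K\delta\,.
\end{align*}
Therefore $TV(q')\le TV(q)+O_R(\delta)$, and we may exchange $q$ and $q'$.

In general, let $q,q'$ be the Gram matrices of $(\phi_\alpha)$ and $(\phi'_\alpha)$, and let $\delta'$ be the maximum in the statement. For each $\alpha$, shrink the longer of $\phi_\alpha,\phi'_\alpha$ to the length of the shorter. Each vector moves by at most $\delta'$, so the Gram matrices change by $O_R(\delta')$ in each entry. By \eqref{eq:moment} and Cauchy--Schwarz, so does $\E_\nu\Sigma$ when $H(\nu)\le R$. By \eqref{eq:T}, both $TV(q)$ and $TV(q')$ change by $O_R(\delta')$, and the first case applies.
\end{proof}

The second estimate shows that the level set $\Lcal$ is small.
\begin{lemma}\label{lem:complexity}
Let $q\in Q_R$ and $\alpha_1,\beta_1,\ldots,\alpha_s,\beta_s\in A$, and let $\zeta_1,\ldots,\zeta_s$ be independent standard Gaussians. Then
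\[
\E\sup_{y\in\Lcal}\Big|\frac1s\sum_{j=1}^s\zeta_j\,y_{\alpha_j\beta_j}\Big|\lesssim\frac{\log(2s)}{\sqrt s}\,.
\]
\end{lemma}
\begin{proof}
Define
\[
Y(\xi)=\frac1s\sum_{j=1}^s\zeta_j\Sigma_{\alpha_j\beta_j}(\xi)\,,\qquad\Omega(\xi)=\sup_u\frac{|Y(\xi+u)|}{1+|u|^2}\,,\qquad\bar\Omega=\int\Omega\,\d\Ncal\,.
\]
Fix $\zeta$. The set $D=\{\Omega\le2\bar\Omega\}$ has $\Ncal(D)\ge1/2$, so $\Ncal(\cdot|D)$ has entropy at most $\log2$. Using \eqref{eq:T2} twice, we can couple $\xi\sim\nu$ with a point $\tilde\xi\in D$ so that $\E|\xi-\tilde\xi|^2\le4(1+H(\nu))$. As $|Y(\xi)|\le2\bar\Omega(1+|\xi-\tilde\xi|^2)$, we get $|\E_\nu Y|\le10\bar\Omega(1+H(\nu))$. It therefore suffices to bound $\E\bar\Omega$.

Now fix $\xi$. For $|v|\le1$ and integers $i\ge0$, let $a^i_\alpha(v)=2^{-i}\sigma(\ip{\phi_\alpha,\xi+2^iv})$ and
\[
Y_i(v)=4^{-i}Y(\xi+2^iv)=\frac1s\sum_j\zeta_j\,a^i_{\alpha_j}(v)\,a^i_{\beta_j}(v)\,.
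\]
Choosing the least $i$ with $|u|\le2^i$ shows that $\Omega(\xi)\le4\sup_{i,v}|Y_i(v)|$. Put $\Gamma_j=1+|\ip{\phi_{\alpha_j},\xi}|+|\ip{\phi_{\beta_j},\xi}|$. For $\alpha\in\{\alpha_j,\beta_j\}$, Assumption \ref{ass:act} gives $|a^i_\alpha(v)|\lesssim\Gamma_j$ and
\[
|a_\alpha^i(v)-a_\alpha^i(v')|\le C|\ip{\phi_\alpha,v-v'}|\,,\qquad|a^i_\alpha(v)-\sigma_\infty(\ip{\phi_\alpha,v})|\le C2^{-i}\Gamma_j\,.
\]
By the first two bounds, the increments of the Gaussian process $Y_i$ are dominated in $L^2$ by those of the linear process
\[
v\mapsto\frac{R^C}s\sum_j\Gamma_j\ip{\zeta_j\phi_{\alpha_j}+\zeta'_j\phi_{\beta_j},v}\,,
\]
where $\zeta'$ is an independent copy of $\zeta$. The Sudakov--Fernique inequality yields
\[
\E\sup_v|Y_i(v)|\le\E|Y_i(0)|+2\,\E\sup_vY_i(v)\lesssim\frac1s\Big(\sum_j\Gamma_j^4\Big)^{1/2}\,.
\]
We sum this over $i\le i_0=\lceil\log_2s\rceil$. For $i>i_0$, the third bound gives $|Y_i-Y_{i_0}|\lesssim s^{-2}\sum_j|\zeta_j|\Gamma_j^2$. Since $\int\Gamma_j^4\,\d\Ncal\lesssim1$, integrating over $\xi$ completes the proof.
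\end{proof}

\subsection{Large deviations of a single layer}\label{sec:layer}
Let $S_n=\frac1n\sum_{i=1}^n\Sigma(\xi_i)$, where $\xi_1,\ldots,\xi_n$ are i.i.d., with law $\Ncal$ unless stated otherwise. The following is a dimension-free form of Cram\'er's theorem.
\begin{proposition}\label{prop:cramer}
Let $q\in Q_R$, $V\in\Lip_R$ and $\e\le1$. Then
\[
\Big|-\frac1n\log\E\big[\ex^{-nV(S_n)}\big]-TV(q)\Big|\lesssim\e^{1/4}\,.
\]
If $\sigma$ is bounded, the same holds with $\e^{1/2}$.
\end{proposition}
\begin{proof}
\textbf{(1) Upper bound on the expectation.} Let
\[
\Lambda(\eta)=\sup_{y\in\Lcal}\{\ip{\eta,y}-\kappa^*(y;q)\}\,,\qquad D_\eta=\ip{\eta,S_n}-\Lambda(\eta)\,.
\]
Unlike $\kappa$, the function $\Lambda$ is finite everywhere. Applying \eqref{eq:dual} to the restriction of $\kappa^*$ to $\Lcal$, we find
\begin{equation}\label{eq:VD}
TV(q)\le V(S_n)+\sup_{|\eta|_1\le R}D_\eta\,.
\end{equation}
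Let $e_{\alpha\beta}$ be the matrix units, and let $\mathcal E$ be the set of averages of $s$ matrices of the form $\pm Re_{\alpha\beta}$. Then $|\mathcal E|\le(2|A|^2)^s\le\ex^{2s\e n}$. Any $\eta$ with $|\eta|_1\le R$ is the mean of a random matrix of the form $\pm Re_{\alpha\beta}$. Let $\hat\eta\in\mathcal E$ be the average of $s$ independent copies of it. By symmetrization with Gaussian multipliers and Lemma \ref{lem:complexity},
\begin{equation}\label{eq:maurey}
\E\Lambda(\hat\eta)-\Lambda(\eta)\le\E\sup_{y\in\Lcal}|\ip{\hat\eta-\eta,y}|\le r_s:=R^C\frac{\log(2s)}{\sqrt s}\,.
\end{equation}
Averaging over $\hat\eta$ with $S_n$ fixed, we get $D_\eta\le\max_{\eta'\in\mathcal E}D_{\eta'}+r_s$. Since also $TV(q)\le R$ and $V\ge0$, \eqref{eq:VD} gives
\[
V(S_n)\ge TV(q)-r_s-\max_{\eta\in\mathcal E}\min\{D_\eta,R\}\,.
\]

For a closed convex set $B$ we have $\P(S_n\in B)^j\le\P(S_{jn}\in B)$. Letting $j\to\infty$, the upper bound in Cram\'er's theorem \cite[Corollary 6.1.6]{DZ} shows that $\P(S_n\in B)\le\exp(-n\inf_B\kappa^*)$. On the set $\{y\colon\ip{\eta,y}-\Lambda(\eta)\ge t\}$ we have $\kappa^*\ge\min\{t,R\}$. Thus $\P(D_\eta\ge t)\le\ex^{-nt}$ for $t\le R$, and so $\E[\ex^{n\min\{D_\eta,R\}}]\le1+nR$. Summing over $\mathcal E$, we obtain
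\begin{equation}\label{eq:ubfinal}
-\frac1n\log\E\big[\ex^{-nV(S_n)}\big]\ge TV(q)-r_s-2s\e-\frac{\log(1+nR)}n\,.
\end{equation}
For $s=\lceil\e^{-2/3}\rceil$, the error is $O_R(\e^{1/4})$.

\textbf{(2) Removing very large neurons.} Let $H(\nu)\le R$ and $b\ge2(R+1)$. We construct a probability measure $\mu$ with
\begin{equation}\label{eq:mu}
\begin{gathered}
H(\mu)\le H(\nu)+O_R(b^{-1/2})\,,\qquad\nm{\E_\mu\Sigma-\E_\nu\Sigma}\lesssim b^{-1/2}\,,\\
\int\Big(\frac{\d\mu}{\d\Ncal}\Big)^2\d\Ncal\le2\ex^{2b}\,.
\end{gathered}
\end{equation}
Let $p=\nu(\d\nu/\d\Ncal>\ex^b)$. As $t\log t\ge-1$, we have $p\le(R+1)/b\le1/2$. If $p=0$, take $\mu=\nu$. Otherwise, let $\nu_1$ and $\nu_0$ be $\nu$ conditioned on this event and on its complement. Then
\begin{equation}\label{eq:split}
(1-p)H(\nu_0)+pH(\nu_1)=H(\nu)-p\log p-(1-p)\log(1-p)\,,
\end{equation}
and the right-hand side is at most $H(\nu)+\min\{1,2\sqrt p\}$. In particular, $H(\nu_0)\lesssim1$ and $pH(\nu_1)\le R+1$.

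Let $N+u$ be the coupling \eqref{eq:T2} for $\nu_1$, and put
\[
p'=\frac{p\,\E|u|^2}{2b}\le\frac{pH(\nu_1)}b\le\frac{R+1}b\,.
\]
Let $U$ have the law of $\sqrt{2b}\,u/|u|$ under the measure biased by $|u|^2$. Let $\nu_2$ be the law of $N+U$ with independent summands, and set $\mu=(1-p')\nu_0+p'\nu_2$.

A Gaussian shifted by a vector of length $\sqrt{2b}$ has entropy $b$, and its density has second moment $\ex^{2b}$. The density of $\nu_0$ is at most $2\ex^b$. Convexity gives the last bound in \eqref{eq:mu}. It also gives $H(\mu)\le H(\nu_0)+p'b\le H(\nu_0)+pH(\nu_1)$, so the first bound follows from \eqref{eq:split}.

For the second bound, define $\Sigma^\infty$ like $\Sigma$, with $\sigma_\infty$ in place of $\sigma$. It is positively homogeneous of degree two, and hence $p'\,\E\Sigma^\infty(U)=p\,\E\Sigma^\infty(u)$. By Assumption \ref{ass:act} and Cauchy--Schwarz, any random vector $v$ coupled with $N$ satisfies
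\[
\nm{\E\Sigma(N+v)-\E\Sigma^\infty(v)}\lesssim1+(\E|v|^2)^{1/2}\,.
\]
We use this for $v=u$ and $v=U$. Since $\nm{\E_{\nu_0}\Sigma}\lesssim1$, we get
\[
\nm{\E_\mu\Sigma-\E_\nu\Sigma}\lesssim|p-p'|+p\big(1+H(\nu_1)^{1/2}\big)+p'\big(1+b^{1/2}\big)\lesssim b^{-1/2}\,.
\]

\textbf{(3) Lower bound on the expectation.} Let $Y$ be an entry of $\Sigma$. There is $1\le K_0\lesssim1$ with $\Ncal(|Y|>t)\le2\ex^{-t/K_0}$ for all $t\ge0$. By Cauchy--Schwarz and \eqref{eq:mu}, we have $\mu(|Y|>t)\le2\ex^{-t/(4K_0)}$ for $t\ge4K_0b$. Also $\E_\mu|Y|\lesssim1$, by \eqref{eq:moment}. Hence there is $K\lesssim b$ such that, for all $j\ge2$,
\[
\E_\mu|Y|^j\le(4K_0b)^{j-1}\E_\mu|Y|+2\,j!\,(4K_0)^j\le j!\,K^{j-1}\,.
\]
It follows that $\E_\mu[\ex^{\lambda(Y-\E_\mu Y)}]\le\ex^{2K\lambda^2}$ for $|\lambda|\le1/(2K)$. Bounding the exponential of a maximum by a sum over all entries and both signs gives
\begin{equation}\label{eq:bernstein}
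\E_{\mu^{\otimes n}}\nm{S_n-\E_\mu\Sigma}\le\inf_{0<\lambda\le1/(2K)}\Big\{\frac{2\e}\lambda+2K\lambda\Big\}\lesssim\sqrt{b\e}+b\e\,.
\end{equation}
By the Gibbs variational formula and \eqref{eq:mu},
\begin{align*}
-\frac1n\log\E\big[\ex^{-nV(S_n)}\big]&\le H(\mu)+\E_{\mu^{\otimes n}}V(S_n)\\
&\le H(\nu)+V(\E_\nu\Sigma)+O_R\big(b^{-1/2}+\sqrt{b\e}+b\e\big)\,.
\end{align*}
Take $b=2(R+1)\e^{-1/2}$ and optimize over $\nu$, using \eqref{eq:T}.

\textbf{(4) Bounded activations.} Here Step (1) can be run with $\Lambda=\kappa(\cdot\,;q)$. By Jensen's inequality and Hoeffding's lemma,
\[
\E\kappa(\hat\eta;q)\le\log\E\big[\ex^{\ip{\hat\eta,\Sigma(N)}}\big]\le\kappa(\eta;q)+CR^2/s\,.
\]
This replaces \eqref{eq:maurey}, and we take $s=\lceil\e^{-1/2}\rceil$ in \eqref{eq:ubfinal}. In Step (3) we take $\mu=\nu$. By Hoeffding's lemma, the left-hand side of \eqref{eq:bernstein} is then at most $C\sqrt\e$.
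\end{proof}

The output layer is simpler. For $V\in\Lip_R$ on $\R^{A\times n_{L+1}}$, let
\[
T_0V(q)=\inf_z\Big\{V(z)+\frac12\|z\|_q^2\Big\}=\inf_r\Big\{V(q^{1/2}r)+\frac12|r|^2\Big\}\,.
\]
\begin{lemma}\label{lem:output}
Let $q,q'\in Q_R$. Then $|T_0V(q)-T_0V(q')|\le R^2\nm{q-q'}/2$. Moreover, for $N$ standard Gaussian in $\R^{A\times n_{L+1}}$,
\[
\Big|-\frac1n\log\E\big[\ex^{-nV(q^{1/2}N/\sqrt n)}\big]-T_0V(q)\Big|\lesssim\sqrt\e\,.
\]
\end{lemma}
\begin{proof}
The conjugate of $\|\cdot\|_q^2/2$ is $\eta\mapsto\ip{\eta,q\eta}/2$. By \eqref{eq:dual}, for every $z$,
\[
T_0V(q')\le V(z)+\sup_{|\eta|_1\le R}\Big\{\ip{\eta,z}-\frac{\ip{\eta,q'\eta}}2\Big\}\le V(z)+\frac{\|z\|_q^2}2+\frac{R^2}2\nm{q-q'}\,.
\]
This gives the first claim. The logarithmic term in the second claim equals
\[
\inf_\nu\big\{\E_\nu V(q^{1/2}\xi/\sqrt n)+H(\nu)/n\big\}\,.
\]
For an upper bound, take for $\nu$ the law of $N+\sqrt n\,r$. For a lower bound, use \eqref{eq:T2} and put $r=u/\sqrt n$. In both cases the error is at most $R\,\E\nm{q^{1/2}N}/\sqrt n\lesssim\sqrt\e$.
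\end{proof}

\subsection{Induction over the layers}\label{sec:induction}
\textbf{Proof of Theorem \ref{thm:laplace}.} Both terms on the left of \eqref{eq:laplace} lie in $[0,R]$, so we may assume $\e\le1$. As in \cite{MPT,Vog}, we use that the neurons of a layer are i.i.d.\ Gaussian vectors in $\R^A$ given the previous layers. Thus $(G\hk{l})_l$ is a Markov chain started at $g\hk{0}$. Given $G\hk{l-1}=q$, the matrix $G\hk{l}$ has the law of $C_b\1+C_WS_{n_l}$. Given the chain, the output has the law of $(G\hk{L})^{1/2}N$.

For $0\le l\le L$ and $\mathbf g=(g\hk{1},\ldots,g\hk{l})$, define
\begin{align*}
U_l(\mathbf g)&=-\frac1n\log\E\big[\ex^{-nF(X_n)}\,\big|\,(G\hk{1},\ldots,G\hk{l})=\mathbf g\big]\,,\\
V_l(\mathbf g)&=\inf_{g\hk{l+1},\ldots,g\hk{L},z}\Big\{F(\omega)+\sum_{j>l}J_j\big(g\hk{j}\big|g\hk{j-1}\big)+\frac12\|z\|_{g\hk{L}}^2\Big\}\,,
\end{align*}
where $U_l$ is defined through the transition kernels. Both functions take values in $[0,R]$, and we have to bound $|U_0-V_0|$.

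Let $B_0=C_b+C_W$ and $B_l=C(1+B_{l-1})R$, so that $B_l\lesssim1$. Let $\Kcal_l$ be the set of $\mathbf g$ such that $g\hk{j}\in Q_{B_j}$ and $g\hk{j}-C_b\1$ is positive semi-definite for $j\le l$. If $C$ is large, then for $q\in Q_{B_{l-1}}$,
\begin{equation}\label{eq:apriori}
\{g\colon J_l(g|q)\le R\}\subset Q_{B_l}\,,\qquad\P\big(G\hk{l}\notin Q_{B_l}\,\big|\,G\hk{l-1}=q\big)\le\ex^{-nR}\,.
\end{equation}
The inclusion follows from \eqref{eq:moment}. The inequality follows from $\E[\exp(c\,\Sigma_{\alpha\alpha}(N)/(1+B_{l-1}))]\le2$, the exponential Chebyshev inequality, and a union bound over $|A|\le\ex^n$ inputs.

Put $e_l=\sup_{\Kcal_l}|U_l-V_l|$. By Lemma \ref{lem:output}, $e_L\lesssim\sqrt\e$ and $V_L$ is $R^C$-Lipschitz on $\Kcal_L$.

Suppose that $V_l$ is $R^C$-Lipschitz on $\Kcal_l$. Extend it from $\Kcal_l$ to a function $\tilde V$ on $(\R^{A\times A})^l$ with values in $[0,R]$ and the same Lipschitz constant. Let $\mathbf g\in\Kcal_{l-1}$ and $q=g\hk{l-1}$. The first part of \eqref{eq:apriori} gives
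\[
V_{l-1}(\mathbf g)=\gamma_l\,TV(q)\,,\qquad\text{where}\quad V(y)=\gamma_l^{-1}\tilde V(\mathbf g,C_b\1+C_Wy)\,.
\]
Since $\ex^{-nU_l}$ and $\ex^{-n\tilde V}$ lie in $[\ex^{-nR},1]$, the second part gives
\[
\Big|U_{l-1}(\mathbf g)+\frac{\gamma_l}{n_l}\log\E\big[\ex^{-n_lV(S_{n_l})}\big]\Big|\le e_l+\frac{\log2}n\,.
\]
Proposition \ref{prop:cramer}, with $R^C$ in place of $R$, now shows that $e_{l-1}\le e_l+O_R(\e^{1/4})$. For bounded $\sigma$, the exponent is $1/2$. This settles the case $L=1$.

If $C_b>0$, all diagonal entries are at least $C_b$, and the square root is Lipschitz on $[C_b,\infty)$. By Lemma \ref{lem:stable} and the Lipschitz dependence of $\tilde V$ on $\mathbf g$, the function $V_{l-1}$ is then $R^C$-Lipschitz on $\Kcal_{l-1}$. The induction continues down to $l=0$.

If $C_b=0$, we propagate H\"older continuity instead. Suppose that $V_l$ has H\"older exponent $a>0$ and constant $R^C$ on $\Kcal_l$. For $r\in(0,1]$, the function
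\[
\tilde V(\mathbf g)=\min\Big\{R,\inf_{\mathbf g'\in\Kcal_l}\big\{V_l(\mathbf g')+R\nm{\mathbf g-\mathbf g'}/r\big\}\Big\}
\]
is $R/r$-Lipschitz and differs from $V_l$ by $O_R(r^a)$ on $\Kcal_l$. With this $\tilde V$, the argument above gives $e_{l-1}\le e_l+O_R(r^a+r^{-C}\e^{1/4})$. By Lemma \ref{lem:stable}, the values of $V_{l-1}$ at points at distance $t\le1$ differ by $O_R(r^a+r^{-C}\sqrt t)$. Take $r$ to be a small power of $\e$ in the first bound and of $t$ in the second. Then $e_{l-1}\le e_l+O_R(\e^c)$, and $V_{l-1}$ has H\"older exponent $c$ and constant $R^C$. \qed

\subsection{From cardinality to Gaussian width}\label{sec:width}
\textbf{Proof of Theorem \ref{thm:main}.}

\textbf{(1) The case $n\ge(M/\delta)^C\log(2|A|)$.} For $C$ large, the error in Theorem \ref{thm:laplace} with $R=(M+2)/\delta$ is at most $\delta/2$. Let
\[
F=(M+2)\min\{1,\dist(\cdot,B)/\delta\}\,.
\]
Then $\P(X_n\in B)\le\E[\ex^{-nF(X_n)}]$ and $\inf\{F+\Ical\}\ge\min\{M,\inf_{B^\delta}\Ical\}$, which gives \eqref{eq:upper}. For $B=\{\omega\}$ we get
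\[
\ex^{-n(\Ical(\omega)+\delta/2)}\le\E\big[\ex^{-nF(X_n)}\big]\le\P\big(\nm{X_n-\omega}<\delta\big)+\ex^{-n(M+2)}\,,
\]
which gives \eqref{eq:lower}.

\textbf{(2) Reduction to a net.} Let $r=(\delta/M)^{C_1}$ with $C_1$ large. Let $A'\subset A$ be a maximal $r$-separated set for the distance $|x_\alpha-x_\beta|/\sqrt{n_0}$, and let $\pi\colon A\to A'$ map each point to a nearest one. Sudakov's inequality gives $\log|A'|\le Cw^2/r^2$. If the constant in the theorem is large, Step (1) therefore applies to $A'$, with $M+1$ and $\delta/4$ in place of $M$ and $\delta$.

Write $\res\colon E_A\to E_{A'}$ for the restriction and $\Ical'$ for the rate function of $A'$. Call $\omega\in E_A$ \emph{flat} if no entry changes by more than $\delta/4$ when its indices in $A$ are replaced by their images under $\pi$. The flat points form a closed set, and any two of them satisfy
\begin{equation}\label{eq:flat}
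\nm{\omega-\tilde\omega}\le\nm{\res\omega-\res\tilde\omega}+\delta/2\,.
\end{equation}
We need three facts.
\begin{itemize}
\item[(a)] $\P(X_n\text{ is not flat})\le\ex^{-n(M+2)}$.
\item[(b)] Every $\omega$ with $\Ical(\omega)\le M$ is flat.
\item[(c)] $\inf_O\Ical'=\inf_{\res^{-1}(O)}\Ical$ for every open $O\subset E_{A'}$.
\end{itemize}

For (a), let $D\subset\R^{n_0}$ lie in the centered ball of radius $\rho$, and let $\Gamma$ be a standard Gaussian $n_1\times n_0$ matrix. Chevet's inequality gives
\begin{equation}\label{eq:chevet}
\E\max_{x\in D}|\Gamma x|\le C\Big(\rho\sqrt{n_1}+\E\max_{x\in D}\ip{N,x}\Big)\,,
\end{equation}
and the maximum on the left is a $\rho$-Lipschitz function of $\Gamma$. We apply this to the points $x_\alpha/\sqrt{n_0}$, and to the differences $(x_\alpha-x_{\pi\alpha})/\sqrt{n_0}$, which have radius at most $r$ and Gaussian width at most $2w$. By Gaussian concentration, outside an event of probability $\ex^{-n(M+2)}$ we have
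\begin{equation}\label{eq:layers}
\max_\alpha|Z\hk{l}(x_\alpha)|\le M^C\sqrt n\,,\quad\max_\alpha|Z\hk{l}(x_\alpha)-Z\hk{l}(x_{\pi\alpha})|\le M^C(r\sqrt n+w)
\end{equation}
for $l=1$, as well as $|b\hk{l}|\le C\sqrt{Mn}$ and $\|W\hk{l}\|_{\rm op}\le C\sqrt M$ for $l\ge2$. As $\sigma$ is Lipschitz, \eqref{eq:layers} then holds for all $l\le L+1$. Hence applying $\pi$ changes each entry of $X_n$ by at most $M^C(r+w/\sqrt n)\le\delta/4$.

For (b) and (c), keep $A$ fixed, multiply $n$ and all hidden widths by an integer $j$, and let $j\to\infty$. This does not change $\Ical$. By Step (1), any ball around a point $\omega$ with $\Ical(\omega)\le M$ eventually has probability at least $\ex^{-jn(M+1)}$. By (a), it contains a flat point, and (b) follows. Theorem \ref{thm:laplace}, applied to $A$ and to $A'$, shows that $\inf\{F\circ\res+\Ical\}=\inf\{F+\Ical'\}$ for all bounded Lipschitz $F\ge0$. To get (c), take $F$ equal to zero at a given point of $O$ and arbitrarily large outside $O$.

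\textbf{(3) The two bounds.} Let $B'$ be the closure of the set of restrictions of flat points of $B$. By (a) and Step (1),
\[
\P(X_n\in B)\le\exp\Big(-n\min\Big\{M,\inf_{(B')^{\delta/4}}\Ical'\Big\}+\frac{n\delta}4\Big)+\ex^{-n(M+2)}\,.
\]
By (c), (b) and \eqref{eq:flat}, the minimum is at least $\min\{M,\inf_{B^\delta}\Ical\}$. This proves \eqref{eq:upper}.

Now let $\Ical(\omega)\le M$. By (c), there is $\omega'$ with $\nm{\omega'-\res\omega}<\delta/4$ and $\Ical'(\omega')\le\Ical(\omega)+\delta/4$. By Step (1), the event $\nm{\res X_n-\omega'}<\delta/4$ has probability at least $\ex^{-n(\Ical(\omega)+\delta/2)}$. If it occurs and $X_n$ is flat, then $\nm{X_n-\omega}<\delta$, by (b) and \eqref{eq:flat}. Together with (a), this proves \eqref{eq:lower}.

\textbf{(4) The converse.} Let $w_0=w$ and, for $1\le l\le L$ and $N$ independent of the network,
\[
w_l=\frac1{\sqrt{n_l}}\,\E\max_\alpha\big\langle N,\sigma(Z\hk{l}(x_\alpha))\big\rangle\,.
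\]
The processes $Z\hk{l}$ and $-Z\hk{l}$ have the same law, and so do $N$ and $-N$. Hence \eqref{eq:odd} gives
\[
2w_l\ge\frac{|c_0|}{\sqrt{n_l}}\,\E\max_\alpha\ip{N,Z\hk{l}(x_\alpha)}=|c_0|\sqrt{C_W}\,\frac{\E|N|}{\sqrt{n_l}}\,w_{l-1}\ge c\,w_{l-1}\,.
\]
The equality holds because the bias term is centered and independent of $\alpha$, and because, given $N$, the vector $(W\hk{l})^TN$ has i.i.d.\ Gaussian entries of variance $C_W|N|^2/n_{l-1}$. Thus $Y=\max_\alpha Z\hk{L+1}(x_\alpha)_1$ satisfies $\E Y=\sqrt{C_W}\,w_L\ge cw$.

On the other hand, \eqref{eq:chevet}, Gaussian concentration, and the bounds $\E\|W\hk{l}\|_{\rm op}^2\le C$ for the independent later layers give $\E Y^2\le C(n+w^2)$. Suppose that $w^2\ge an$. By the Paley--Zygmund inequality, there is $t\in(0,1)$, depending only on $a$ and the model, with $\P(Y\ge t\sqrt n)\ge t$.

Let $B=\{\omega\colon\nm{z}\ge t\}$, so that $\P(X_n\in B)\ge t$. If $\Ical(\omega)\le2$, then the diagonal of $g\hk{L}$ is bounded by \eqref{eq:apriori}, and so $\nm{z}^2\le C\|z\|^2_{g\hk{L}}\le C\,\Ical(\omega)$. For $\delta\le t/2$, the right-hand side of \eqref{eq:upper} is therefore at most $-ct^2+\delta$. This is a negative constant for small $\delta$, so \eqref{eq:upper} fails for large $n$. \qed

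\subsection{Analysis of the posterior}\label{sec:bayes}
\textbf{Proof of Corollary \ref{cor:bayes}.} The function $\Ical$ vanishes at a point with $z=0$, so $\inf\Fcal\le\beta m/(2n)\le R-2$. Since $\sqrt\ell$ is $\sqrt R$-Lipschitz, $F_1=\min\{\ell,R\}$ belongs to $\Lip_{2R}$. Moreover, $\inf\{F_1+\Ical\}=\inf\Fcal$. For $C$ large, the error in Theorem \ref{thm:laplace} is at most $\delta/8$ on $\Lip_{3R/\delta}$. As $0\le\E[\ex^{-nF_1(X_n)}]-\mathcal Z\le\ex^{-nR}$, we obtain (1), with $\delta/4$ in place of $\delta$.

For (2), let $B$ be the set of points at distance at least $\delta$ from $\{\Fcal\le\inf\Fcal+\delta\}$, and let $F_2=F_1+R\min\{1,\dist(\cdot,B)/\delta\}$. Then $\inf\{F_2+\Ical\}\ge\inf\Fcal+\delta$. The posterior probability of $B$ is thus at most $\E[\ex^{-nF_2(X_n)}]/\mathcal Z\le\ex^{-n\delta/2}$.

For (3), note that the near-minimizers in (2) lie in $\{\Ical\le R\}$, and that $\nm{z}\lesssim1$ on this set by \eqref{eq:apriori}. Choose $\delta'=\delta/R^C$ so small that moving such a point by $3\delta'$ changes each mean squared error by at most $\delta/4$. Let $\mathcal P$ be a maximal $2\delta'$-separated subset of $\{\Ical\le R\}$.

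To count $\mathcal P$, consider a network whose hidden layers all have width $n'=\lceil(R/\delta')^C\log(4m)\rceil$. Its rate function is at most $\Ical$, because $\gamma_l\ge1$. By \eqref{eq:lower}, it gives probability at least $\ex^{-n'(R+1)}$ to each of the disjoint open $\delta'$-balls centered in $\mathcal P$. Hence $\log|\mathcal P|\le(R/\delta)^C\log(4m)$.

Now pair the $j$-th training example with the $j$-th test example, and condition on the unordered pairs. The roles within the pairs are decided by independent fair coins, and $\mathcal P$ can be chosen independently of the coins. By Hoeffding's inequality, the two errors differ by at most $\delta/2$ at every point of $\mathcal P$, except with probability $2|\mathcal P|\exp(-m\delta^2/R^C)$. By (2) with $\delta'$ in place of $\delta$, a posterior sample lies within $3\delta'$ of $\mathcal P$, except with probability $\ex^{-n\delta'/2}$. Both probabilities are at most $\delta/2$ if the constant in the corollary is large. \qed

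\section{The optimal exponent for ReLU}\label{sec:sharp}
We prove Theorem \ref{thm:sharp}. The idea is to choose a tilt at which $\kappa$ is not steep. Beyond it, $\kappa^*$ is affine on a set of large dimension, and a network of width $n$ cannot reach all of this set at the predicted cost.

Let $n$ be large and $\delta=n^{-a}$. Choose $d$ such that $K=2^d\in[n^{a+1/4},2n^{a+1/4})$. Both $K/\sqrt n$ and $\delta^{-2}/K$ then grow like positive powers of $n$. Let $n_0=d+1+n$ and write $\xi=(\xi',\xi'')\in\R^{d+1}\times\R^n$. The inputs are $x_\alpha=\sqrt{n_0}\,\phi_\alpha$. Here the $\phi_\alpha$ are the coordinate vectors of $\R^{n_0}$, their negatives, and
\[
\phi_{P,t}=\frac{(t,\1_P)}{2d+2}\in\R^{d+1}\,,\qquad P\subset\{1,\ldots,d\}\,,\quad t\in\mathbb Z\,,\ |t|\le d+1\,.
\]
Thus $|A|\le3n$ and $G\hk{1}=S_n$. We drop $q=g\hk{0}$ from the notation, and write $\|\cdot\|_0$ for the supremum norm over the entries whose two inputs both lie in $\R^{d+1}$.

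Put $\varrho=|\xi'|_1$ and $\tau=|\xi''|_1/n$. Since $|x|=\sigma(x)+\sigma(-x)$ and $x^2=\sigma(x)^2+\sigma(-x)^2$, there is $\eta$ with $|\eta|_1\le5(d+1)$ and
\[
\ip{\eta,\Sigma(\xi)}=\tfrac12|\xi'|^2-\varrho\,\tau\,.
\]
\begin{lemma}\label{lem:tilt}
We have $|\kappa(\eta)|\le Cd$. The measure $\d\nu=\ex^{\ip{\eta,\Sigma}-\kappa(\eta)}\d\Ncal$ satisfies
\[
\nu(\tau\le1/2)\le\ex^{-cn}\,,\qquad\E_\nu\big[\ex^{\varrho/4};\tau>1/2\big]\le2^{d+1}\,,\qquad\E_\nu|\xi'|^2+H(\nu)\le Cd\,.
\]
\end{lemma}
\begin{proof}
Integrating out $\xi'$ gives $\ex^{\kappa(\eta)}=(2/\pi)^{(d+1)/2}\E[\tau^{-d-1}]$. For $1\le j\le n/2$, Jensen's inequality and the inequality of arithmetic and geometric means give
\[
1\le\E[\tau^{-j}]\le\big(\E|N_1|^{-j/n}\big)^n\le\big(\E|N_1|^{-1/2}\big)^{2j}\,.
\]
This bounds $\kappa(\eta)$, and shows that under $\nu$ the density of $\xi''$ with respect to $\Ncal$ is at most $\tau^{-d-1}$. As $\E\tau=\sqrt{2/\pi}$, Gaussian concentration gives $\Ncal(\tau\le1/2)\le\ex^{-cn}$. By Cauchy--Schwarz, $\E_\nu[\tau^{-2};\tau\le1/2]\le\ex^{-cn}$, with a smaller $c$. Given $\xi''$, the absolute values of the coordinates of $\xi'$ are independent and exponential with rate $\tau$. The remaining claims follow from this and from $H(\nu)=\ip{\eta,\E_\nu\Sigma}-\kappa(\eta)$.
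\end{proof}
Note that $\kappa(t\eta)=\infty$ for $t>1$, while $\E_\nu\Sigma$ is finite. So $\kappa$ is indeed not steep.

For $u\in\{-1,1\}^d$ let $\hat u=((1,u),0)\in\R^{d+1}\times\R^n$, and for $B\subset\{-1,1\}^d$ let
\[
y_B=\E_\nu\Sigma+\frac1K\sum_{u\in B}\Sigma(\hat u)\,.
\]
\begin{lemma}\label{lem:targets}
For all $B$, we have $\kappa^*(y_B)\le\ip{\eta,y_B}-\kappa(\eta)\le Cd$. There is a family $\mathcal B$ of at least $\ex^{K/8}$ sets such that $\|y_B-y_{B'}\|_0\ge10\delta$ for distinct $B,B'\in\mathcal B$.
\end{lemma}
\begin{proof}
Give weight $1/(jK)$ to the law of $N+\sqrt j\,\hat u$ for each $u\in B$, and the remaining weight to $\nu$. As $j\to\infty$, the mean of $\Sigma$ under this mixture tends to $y_B$. Its entropy is at most $H(\nu)+\sum_{u\in B}|\hat u|^2/(2K)$. This equals $\ip{\eta,y_B}-\kappa(\eta)$, because $\ip{\eta,\Sigma(\hat u)}=|\hat u|^2/2=(d+1)/2$. The first claim follows.

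Let $\mathcal B$ be a maximal family with $|B\triangle B'|\ge K/4$ for distinct members. By Hoeffding's inequality, $|\mathcal B|\ge\ex^{K/8}$. For distinct $B,B'\in\mathcal B$, Parseval's identity provides $P\subset\{1,\ldots,d\}$ with
\[
\Big|\frac1K\sum_u(\1_B-\1_{B'})(u)\prod_{i\in P}u_i\Big|\ge\frac1{2\sqrt K}\,.
\]
The product is a function of the integer $j=\sum_{i\in P}u_i\in[-d,d]$ and is bounded by one. By linear interpolation, it equals $\sum_{|t|\le d+1}c_t\,\sigma(t+j)$ with $|c_t|\le4$. Furthermore, $\sigma(t+j)/(2d+2)$ is the entry of $\Sigma(\hat u)$ at $\phi_{P,t}$ and the first coordinate vector. Hence $\|y_B-y_{B'}\|_0\ge c/(d^2\sqrt K)\ge10\delta$.
\end{proof}

\begin{lemma}\label{lem:count}
There is $B\in\mathcal B$ with $\nu^{\otimes n}(\|S_n-y_B\|_0\le\delta)<\ex^{-n\delta}$.
\end{lemma}
\begin{proof}
All distances in this proof refer to $\|\cdot\|_0$. Let $k=\lceil\sqrt n\log^2n\rceil$, and let $\mathcal A$ be the set of sums $\sum_{i=1}^k\pm\Sigma(v_i)$ with $v_i\in\R^{d+1}$ and $|v_i|\le n$. Rounding the $v_i$ to a grid of mesh $n^{-4}$ gives a $\delta$-net $\mathcal P$ of $\mathcal A$ with $\log|\mathcal P|\le C\sqrt n\log^4n$.

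Suppose that $B$ violates the claim. Call a neuron \emph{large} if $\varrho>n^{1/4}$, and let $S^>$ be the contribution of the large neurons to $S_n$. By Lemma \ref{lem:tilt}, the probability of having at least $\sqrt n$ large neurons is at most
\[
\big(n\,\nu(\varrho>n^{1/4})\big)^{\sqrt n}\le\ex^{-cn^{3/4}}\le\tfrac12\ex^{-n\delta}\,.
\]
If $\|S_n-y_B\|_0\le\delta$, the diagonal entries show that $\frac1n\sum_i|\xi_i'|^2\le Cd$. If there are also fewer than $\sqrt n$ large neurons, then $S^>$ agrees with an element of $\mathcal A$ on the entries considered. Hence there is $y'\in\mathcal P$ such that the event
\[
\mathcal G=\big\{\|S_n-y_B\|_0\le\delta\,,\ \|S^>-y'\|_0\le\delta\big\}
\]
has probability at least $\ex^{-n\delta}/(2|\mathcal P|)\ge\ex^{-2n\delta}$.

This event is invariant under permutations of the neurons. Let $\nu'$ be the law of one neuron given $\mathcal G$. By superadditivity, the relative entropy of $\nu'$ with respect to $\nu$ is at most $2\delta$. Let $\lambda$ be the restriction of $\nu'-\nu$ to $\{\varrho\le n^{1/4}\}$, and let $y^*=\E_\nu[\Sigma;\varrho\le n^{1/4}]$. Taking the expectation of $S_n-S^>$ given $\mathcal G$ shows that
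\begin{equation}\label{eq:decomp}
\Big\|y_B-y^*-y'-\int\Sigma\,\d\lambda\Big\|_0\le2\delta\,.
\end{equation}

We next bound $\mathfrak m=\int\varrho^2\,\d|\lambda|$. Let $\tilde\varrho=\varrho\,\1\{\log^2n<\varrho\le n^{1/4}\}$. Lemma \ref{lem:tilt} gives $\E_\nu[\ex^{\tilde\varrho/8}]\le1+\delta$. By the Gibbs variational formula, $\E_{\nu'}\tilde\varrho\le24\delta$ and $\E_\nu\tilde\varrho\le8\delta$. By Pinsker's inequality, $|\lambda|$ has total mass at most $2\sqrt\delta$. As $a<1/2$, it follows that
\[
\mathfrak m\le2\sqrt\delta\log^4n+32\,n^{1/4}\delta\le33\,n^{1/4}\delta\,.
\]
By homogeneity, $\int\Sigma\,\d\lambda$ is $\mathfrak m$ times the mean of a random matrix $\pm\Sigma(\xi'/\varrho)$, whose entries are bounded by one. The average of $k$ independent copies, multiplied by $\mathfrak m$, lies in $\mathcal A$. Its expected distance to $\int\Sigma\,\d\lambda$ is at most $C\mathfrak m\sqrt{\log n/k}\le\delta$. Thus $\int\Sigma\,\d\lambda$ lies within $2\delta$ of $\mathcal P$.

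By \eqref{eq:decomp}, $y_B$ lies within $4\delta$ of $y^*+\mathcal P+\mathcal P$, a set which does not depend on $B$. Since the $y_B$ are $10\delta$-separated, at most $|\mathcal P|^2$ members of $\mathcal B$ violate the claim. This is less than $\ex^{K/8}$.
\end{proof}

\textbf{Proof of Theorem \ref{thm:sharp}.} Take $B$ from Lemma \ref{lem:count}, and put $v=\ip{\eta,y_B}-\kappa(\eta)$ and $R=v+5d+6$. By Lemma \ref{lem:targets}, $0\le v\le Cd$, so $R\le C\log n$. Define
\[
V(y)=\nm{y-y_B}-\ip{\eta,y-y_B}\,,\qquad F(\omega)=\min\big\{R,\max\{0,V(g\hk{1})\}\big\}\,.
\]
Then $F\in\Lip_R$. Evaluating at $\omega=(y_B,0)$ gives $\inf\{F+\Ical\}\le\kappa^*(y_B)\le v$. On the other hand, changing the measure to $\nu^{\otimes n}$ and using Lemma \ref{lem:count},
\[
\E\big[\ex^{-nF(X_n)}\big]\le\ex^{-nR}+\ex^{-nv}\,\E_{\nu^{\otimes n}}\big[\ex^{-n\nm{S_n-y_B}}\big]\le3\,\ex^{-n(v+\delta)}\,.
\]
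The left-hand side of \eqref{eq:laplace} is therefore at least $\delta-(\log3)/n\ge\delta/2$. \qed

\end{document}
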